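# The Cost of Learning Regular Ordered Term Trees without a Positive Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

A term tree is an ordered tree pattern with internal structured variables. We determine, up to a polynomial, the cost of learning a regular term tree from queries when no positive example is given. The label set is finite, of size $\sigma\ge 2$. The cost is governed by a weighted Strahler number $\kappa$ of the target, which does not depend on its labels. A single algorithm identifies every target of size $m$ from membership queries alone, in time polynomial in $m\sigma^{\kappa+1}$. Conversely, any algorithm that identifies all relabelings of the target must write queries and output of total size at least $\sigma^{\kappa/4}/(2m)$, even if it may ask subset and equivalence queries about term trees. Hence, for fixed $\sigma$, a class closed under relabeling is polynomial time learnable from membership queries if and only if $\kappa=O(\log m)$ on the class. We also show that almost all term trees satisfy this condition.

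## 1 Introduction

HTML and XML documents are ordered trees. A pattern shared by many documents often has unknown parts in its interior as well as at its leaves. *Term trees* describe such patterns: besides labeled edges, they have variables that join a vertex to several of its children and stand for arbitrary trees. We treat only *regular* term trees, in which the variables are replaced independently.

Matsumoto, Suzuki, Shoudai, Uchida and Miyahara [9] gave a polynomial time learner for term trees that uses membership queries, restricted subset queries and one positive example. They also removed the subset queries for a subclass. Both results keep the example, and it cannot always be removed: a target without variables is one of exponentially many singletons, so the adversary of Angluin [1] applies. This argument leaves open which targets need an example, and what it costs to do without one.

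We answer both questions. To each term tree $t$ we attach a number $\kappa(t)$, its *rigidity*, which depends only on the arrangement of its edges and variables. For a finite set of $\sigma\ge2$ labels we prove the following.

1. One algorithm identifies every term tree $t$ from membership queries alone, in time polynomial in $|t|\,\sigma^{\kappa(t)+1}$. It is told nothing about $t$ (Theorem 1).
2. This is optimal up to a polynomial *for every arrangement of edges and variables*. The lower bound holds for randomized learners that know the arrangement and may also ask subset and equivalence queries about term trees (Theorem 2).
3. For fixed $\sigma$, a class closed under relabeling is polynomial time learnable without an example exactly when $\kappa(t)=O(\log|t|)$ on the class (Theorem 3).
4. For fixed $\sigma$, almost all term trees are learned from membership queries alone in polynomial time (Theorem 4).

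The sizes of the constant parts do not determine the cost. Suppose that every connected set of labeled edges has at most $e$ edges. A pattern of size $m$ shaped like a path can then be learned in polynomial time for $e=O(\log m)$. For branching patterns the worst case is $m^{\Theta(e\log\sigma)}$ when $1\le e\le\sqrt m$ (Corollary 1). This is superpolynomial as soon as $e$ is unbounded.

Learning from one example and queries goes back to work on string patterns, such as that of Marron [6] and of Matsumoto and Shinohara [7]. A linear number of membership queries suffices for regular string patterns when an example is given [10]. The closest earlier work on our question is by Matsumoto and Shoudai [8]. They learn term trees with height-bounded variables from one example and membership queries, and give hardness results indicating that the example is necessary for that class. Recent work on graph languages also assumes positive data [11].

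Our upper bound constructs universal trees. It borrows heavy paths and a halving sequence from constructions for unlabeled trees, by Gawrychowski et al. [3] and by Jurdziński and Lazić [5]. Czerwiński et al. [2] proved a quasi-polynomial lower bound for the universal trees of parity games. The new issue here is that labeled edges cannot be stretched, and the rigidity measures the effect of this. Once an example has been found, we use the contraction and relabeling steps of [9], followed by a membership test that replaces their subset queries.

Section 2 defines term trees and rigidity, and Section 3 fixes the learning model. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 describes the learnable classes.

## 2 Preliminaries

Let $\Lambda$ be a finite set of $\sigma\ge2$ labels. Logarithms are to base 2. A *tree* is rooted and ordered, and its edges have labels in $\Lambda$. We write $|T|$ for the number of vertices of $T$, and $T_x$ for the subtree at a vertex $x$. The subtrees at the children of $x$ are the *branches* of $x$. A *forest* is a sequence of trees, each with a labeled edge above its root, so that it can be inserted among the children of a vertex.

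**Definition 1** A *term tree* $t$ is a rooted ordered tree in which the children of each vertex $v$ are divided into consecutive groups of two kinds:

- a single *edge child*, joined to $v$ by an edge with a label in $\Lambda$;
- the *ports* $w_1,\dots,w_k$ of a *variable* $[v,w_1,\dots,w_k]$, where $k\ge1$. We call $v$ the parent of the variable.

The language $L(t)$ consists of the trees obtained by replacing each variable $[v,w_1,\dots,w_k]$ by an arbitrary tree with at least two vertices. The root of that tree is identified with $v$, and $k$ of its leaves, taken from left to right, with $w_1,\dots,w_k$.

These are the members of $\mathcal{OTT}_\Lambda$ in [9], where our ports are called child ports. A *relabeling* of $t$ changes only the labels of its edges.

An *embedding* of $t$ in a tree $T$ is a map $\varphi$ on vertices that sends the root to the root and satisfies the following at every vertex $v$. Here $w_1,\dots,w_k$ are all the children of $v$, with $k\ge0$, and $y_i=\varphi(w_i)$.

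- **(E1)** The vertices $y_1,\dots,y_k$ are pairwise incomparable proper descendants of $\varphi(v)$, in left-to-right order.
- **(E2)** If $w_i$ is an edge child, then $y_i$ is a child of $\varphi(v)$ and the two edges have the same label.
- **(E3)** If $y_i$ and $y_{i+1}$ lie in one branch of $\varphi(v)$, then $w_i$ and $w_{i+1}$ are ports of one variable.
- **(E4)** If a branch of $\varphi(v)$ contains no $y_j$, and exactly $i$ of the $y_j$ lie to its left, then $w_i$ or $w_{i+1}$ exists and is a port.

We have $T\in L(t)$ if and only if $t$ embeds in $T$. Indeed, a replacement of the variables gives an embedding. Conversely, (E4) lets us give every unused branch to an adjacent variable, and the branches of a variable, cut off below the images of its ports, form its replacement.

An embedding is injective and sends leaves to leaves. It preserves and reflects ancestry and the left-to-right order. A vertex $x$ of $T$ *matches* a vertex $v$ of $t$ if $t_v$ embeds in $T_x$.

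A *top* of $t$ is the root or a port. The *component* of a top $u$ consists of $u$ and the vertices reached from it by descending labeled edges. A variable *belongs to* $u$ if its parent lies in this component.

An edge child is *anchored* if it has no port among its left siblings, or no port among its right siblings. A *block* is a maximal run of consecutive edge children that are not anchored. Thus a block has a port immediately on each side.

**Definition 2** For a vertex $v$, let $R(v)$ be the least set that contains $v$ and is closed under the following rules:

- with an edge child, it contains the parent;
- with any vertex, it contains the anchored children;
- with a member of a block, it contains the whole block.

The set $R(v)$ is a subtree of the component of $v$, rooted at its top. Let $r(v)$ be its number of edges. For a variable $h$ with parent $v$, put $r(h)=r(v)$.

**Lemma 1** *Let $v$ lie in the component of $u$. Consider embeddings of relabelings of $t_u$ in subtrees of a tree $T$. Any two that agree on $v$ agree on $R(v)$.*

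*Proof.* By (E2), the image of an edge child determines that of its parent. By (E2) and (E4), adjacent edge children go to adjacent children, and an edge child that is a first or last child goes to a first or last child. So agreement is preserved by each rule of Definition 2. ∎

**Definition 3** We define $\kappa$ from the leaves upward. For a variable $h$, let $\kappa(h)$ be the maximum of $\kappa(w)$ over its ports $w$. For a top $u$, let $\kappa(u)$ be the largest of the following numbers:

- (a) $r(v)$, for $v$ in the component of $u$;
- (b) $\kappa(h)$, for $h$ belonging to $u$;
- (c) $r(h)+\min\{\kappa(h),\kappa(h')\}$, for distinct variables $h,h'$ belonging to $u$.

The *rigidity* $\kappa(t)$ is the value at the root.

**Example 1** Let $s_0$ be a single vertex. Let $s_{i+1}$ be a path of $e$ labeled edges whose lowest vertex is the parent of two one-port variables, with a copy of $s_i$ at each port. Then $|s_i|<(e+2)2^i$ and $\kappa(s_i)=ie$. If each pair of variables is merged into one variable with two ports, the rigidity drops to $e$ for all $i\ge1$.

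## 3 Learning model

We use the model of Angluin [1]. The learner knows $\Lambda$ and must output a term tree whose language equals that of an unknown target $t_*$. No example is supplied.

A *membership query* asks whether a tree lies in $L(t_*)$. For a term tree $s$, a *subset query* asks whether $L(s)\subseteq L(t_*)$, and an *equivalence query* asks whether $L(s)=L(t_*)$. A negative answer to either of the last two includes a counterexample chosen by the oracle. The requirement that $s$ be a term tree matters, since an equivalence query for the empty language would supply a positive example.

The *cost* of a run is the total number of vertices in its queries and its output. Trees are written explicitly, so the cost is a lower bound on the running time.

## 4 Learning using membership queries only

The main task is to find a member of $L(t_*)$. We first assign weights to the parts of a term tree. We then build forests that contain all parts of a given weight. Put $\ell=\lfloor\log\sigma\rfloor$ and $b=2^\ell$, so that $2\le b\le\sigma<2b$.

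### 4.1 Weights

For a variable $h$, choose a port $\hat w$ of largest weight and put
$$\omega(h)=\omega(\hat w)+2\sum_{w\ne\hat w}\omega(w),$$
where the sum is over the other ports of $h$.

If no variable belongs to a top $u$, put $\omega(u)=2b^{|t_u|}$. Otherwise choose a variable $\hat h$ of largest weight belonging to $u$, and put
$$\omega(u)=\omega(\hat h)+2b^{r(\hat h)}\,W(u),\qquad W(u)=\sum_v b^{r(v)}+\sum_{h\ne\hat h}b^{r(h)}\omega(h).$$
Here $v$ ranges over the component of $u$, and $h$ over the variables belonging to $u$. Write $|h|$ for the sum of $|t_w|$ over the ports of $h$.

**Lemma 2** *Every top $u$ and every variable $h$ satisfy*
$$\omega(u)\le 2b^{4\kappa(u)+1}|t_u|^2,\qquad \omega(h)\le 2b^{4\kappa(h)+1}|h|^2 .$$

*Proof.* We use induction from the leaves. For a variable $h$, put $A=2b^{4\kappa(h)+1}$. Each port satisfies
$$\omega(w)\le\sqrt{\omega(w)\,\omega(\hat w)}\le A\,|t_w|\,|t_{\hat w}|.$$
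Summing gives $\omega(h)\le A|h|^2$.

For a top $u$, put $A=2b^{4\kappa(u)+1}$. If no variable belongs to $u$, then $\kappa(u)=|t_u|-1$ and the bound holds.

Otherwise let $h\ne\hat h$ belong to $u$, and let $r=\max\{r(h),r(\hat h)\}$. Parts (b) and (c) of Definition 3 give $\kappa(h)+\kappa(\hat h)\le2\kappa(u)-r$. Hence
$$\omega(h)\le\sqrt{\omega(h)\,\omega(\hat h)}\le A\,b^{-2r}\,|h|\,|\hat h|,$$
so $h$ contributes at most $2A|h||\hat h|$ to $\omega(u)$. Each vertex of the component contributes at most $2b^{2\kappa(u)}\le A$, and $\omega(\hat h)\le A|\hat h|^2$. The total is at most $A|t_u|^2$. ∎

Blocks also receive weights. For a block $B$ with parent $p$, put
$$\omega(B)=\sum_v b^{r(v)-r(p)}+\sum_h b^{r(h)-r(p)}\omega(h).$$
Here $v$ ranges over the vertices of the component at or below $B$, and $h$ over the variables whose parent is such a vertex. An *item* is a variable or a block. All weights are positive integers.

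### 4.2 Universal forests

A tree *carries* a variable if it has pairwise incomparable vertices that match the ports in left-to-right order. A forest *accommodates*

- a variable, if one of its trees carries the variable;
- a block, if some consecutive roots have the edge labels of the block and match its members;
- a sequence of items, if it has disjoint intervals of trees that accommodate the items in order.

A tree with $c$ edges has $2c+1$ places where new children can be inserted. A *template* is a tree with a chosen set of these places, called *slots*.

Let $R$ be a subtree of a component. Call $R$ *closed* if, for each of its vertices, it contains the anchored children and either all or none of each block of children. Each $R(v)$ is closed.

A closed subtree defines a template: keep its edges, and put one slot in place of each maximal run of children outside $R$. Such a run is a sequence of items that begins and ends with a variable.

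**Lemma 3** *Fill each slot of the template of a closed subtree $R$ with a forest that accommodates the corresponding run. Then every vertex of $R$ is matched by its copy.*

*Proof.* Map $R$ to its copy, and map the items as the forests provide. Different items use different branches, so (E1)–(E3) hold at the vertices of $R$. An unused branch lies in a slot and does not lie between two members of a block. Runs begin and end with variables, and no two blocks are adjacent. Thus (E4) holds too. ∎

For a template $X$ and a forest $F$, let $X\langle F\rangle$ be the tree obtained by filling every slot with $F$.

A *marked* template has one distinguished slot. In forming $X\langle F\rangle$, that slot receives $F\,\square\,F$, where $\square$ is a new leaf called the *hole*. Trees with a hole are composed by identifying the hole of one with the root of the next. The empty composition is a single vertex. Edges whose labels we do not specify receive a fixed label.

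**Definition 4** Let $F_{-1}$ be the empty forest and $C_{-1}$ the empty composition. For $j\ge0$, define the following objects in turn. Throughout, $c$ denotes the number of edges of the template $X$.

- $G_j$ is the composition, in a fixed order, of the *factors* $X\langle F_{j-1-\ell c}\rangle$, over all marked templates $X$ with $\ell c\le j-1$.
- $C_j=C_{j-1}\circ G_j\circ C_{j-1}$.
- $I_j$ is the forest consisting of the tree $C_j$, followed by the forests of root branches of $X\langle F_{j-\ell c}\rangle$, over all unmarked templates $X$ with $1\le\ell c\le j$. The hole of $C_j$ is here an ordinary leaf.
- $F_j=F_{j-1}\,I_j\,F_{j-1}$.

**Lemma 4** *For $j\ge 0$, the forest $F_j$ has at most $2^{14j}$ edges.*

*Proof.* There are at most $(4\sigma)^c\,2^{2c+1}(2c+2)$ templates with $c$ edges, marked or not. Filling one with a forest of $n\ge1$ edges gives at most $3(c+1)n$ edges. All these filled templates together therefore have at most
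$$12(c+1)^2(16\sigma)^c\,n\le12(128b)^c\,n\le12\cdot2^{8\ell c}\,n \tag{1}$$
edges.

Let $n_j$ be the number of edges of $F_j$. Then $n_0=1$. Since $C_{j-1}$ occurs in $F_{j-1}$, for $j\ge1$ we have
$$n_j\le5n_{j-1}+24\sum_{i=1}^{j}2^{8i}\,n_{j-i}.$$
The claim follows by induction, because $5\cdot2^{-14}+24/63<1$. ∎

**Lemma 5** *For every $j\ge0$ and all term trees:*

1. *$C_j$ carries every variable of weight at most $2^j$;*
2. *$F_j$ accommodates every sequence of items of total weight at most $2^j$.*

*Proof.* Define integer sequences by $Z_{-1}=()$ and $Z_j=(Z_{j-1},j,Z_{j-1})$. Then $C_j$ is the composition of the $G_g$, and $F_j$ is the concatenation of the $I_g$, as $g$ runs through $Z_j$.

Any sequence of positive integers with sum at most $2^j$ can be assigned, in order, to distinct terms of $Z_j$ so that a number assigned to $g$ is at most $2^g$. To see this, choose an entry such that the entries on each side have sum at most $2^{j-1}$. Assign it to the middle term and recurse.

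We now use induction on $j$, proving statement 1 first.

*Statement 1.* Start from the given variable $h_0$. Pass to its chosen port $u_1$, then to the chosen variable $h_1$ of $u_1$, and so on, until a top $u_z$ without variables is reached. Make the following *steps*, in order along this chain:

- each $h_i$ with at least two ports, with weight $\omega(h_i)-\omega(u_{i+1})$;
- each $u_i$ with $i<z$, with weight $\omega(u_i)-\omega(h_i)$;
- $u_z$, with weight $\omega(u_z)$.

These weights are at least 2 and sum to $\omega(h_0)$. Assign the steps to terms $g$ of $Z_j$ as above.

For each step we select a factor in its copy of $G_g$. Working upward, we show that the subtree of $C_j$ at the root of this factor carries $h_i$ or contains a match of $u_i$, respectively. For a one-port variable $h_i$, carrying $h_i$ is the same as containing a match of $u_{i+1}$, so no step is needed.

For $u_z$, select the factor whose root has the branches $F_{g-1}\,\square\,F_{g-1}$. Since $\ell|t_{u_z}|\le g-1$, the tree $t_{u_z}$ occurs in $I_{g-1}$. It arises from a template with $|t_{u_z}|$ edges and no slots.

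For a step $h_i$, select the factor of the same form. The ports other than $u_{i+1}$ have total weight at most $2^{g-1}$. Regard each as a one-port variable of the same weight. By induction, those to the left and right of $u_{i+1}$ are accommodated in the left and right copies of $F_{g-1}$. The subtree at the hole contains a match of $u_{i+1}$. Hence $h_i$ is carried.

For a step $u_i$ with $i<z$, let $p$ be the parent of $h_i$ and let $c=r(p)$. Take the template of $R(p)$ and mark the slot whose run contains $h_i$. The bound on the weight of the step gives
$$1\le W(u_i)\le2^{g-1-\ell c},$$
so this template supplies a factor of $G_g$. The path to $p$ lies in $R(p)$, so $h_i$ is not below any block in the runs. The items in the runs other than $h_i$ therefore have total weight at most $W(u_i)$. By induction they are accommodated in the copies of $F_{g-1-\ell c}$. The subtree at the hole carries $h_i$. By Lemma 3, the root of the factor matches $u_i$.

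*Statement 2.* Assign the items to terms of $Z_j$. It suffices to show that, for $g\le j$, the forest $I_g$ accommodates any item of weight at most $2^g$. For a variable this is statement 1.

Let $B$ be a block with parent $p$. Let $P$ be the set obtained from $B$ by repeatedly adding anchored children, and put $c=|P|$. Every $v\in P$ has $R(v)=R(p)\cup P$, a disjoint union, so $r(v)-r(p)=c$. It follows that $\ell c\le g$, and that the runs directly below $P$ have total weight at most $\omega(B)/b^c\le2^{g-\ell c}$.

The set $P$ consists of one closed subtree for each member of $B$. Join their templates under a new root, using the edge labels of $B$. This gives a template with $c$ edges whose filled branches occur consecutively in $I_g$. By induction and Lemma 3, they accommodate $B$. ∎

### 4.3 The algorithm

For a non-root vertex $z$ of a tree $T$, let $T/z$ be obtained by deleting $z$ and putting its children, with their edge labels, in its place. Steps 2 and 3 of Fig. 1 are the algorithm CONTRACTION of [9].

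> **Algorithm** *LEARN_MQ*
>
> *Given:* A membership oracle for $t_*$.
>
> *Output:* A term tree $t$ with $L(t)=L(t_*)$.
>
> 1. For $j=0,1,2,\dots$, query $X\langle F_j\rangle$ for every unmarked template $X$ with at most $j/\ell$ edges. Stop at the first accepted tree and call it $T$.
> 2. While some $T/z$ is accepted, replace $T$ by that tree.
> 3. For each non-root vertex $w$, query $T$ with the label above $w$ changed. Declare $w$ a port if the answer is yes.
> 4. For each two adjacent sibling ports $w,w'$ with parent $v$, form $T'$ from $T$ by inserting a new child $z$ of $v$ as the parent of $w$ and $w'$. If $v$ is not the root, let the label above $z$ differ from the label above $v$. Link $w$ and $w'$ if $T'$ is accepted.
> 5. Output $T$ with each maximal run of linked ports, possibly a single port, made into a variable.

Figure 1: Algorithm *LEARN_MQ*

**Lemma 6** *Started from any $T\in L(t_*)$ with $n$ vertices, Steps 2–5 identify $t_*$ with at most $n^2+2n$ membership queries.*

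*Proof.* A vertex $z$ outside the image of an embedding lies in the replacement of a variable and is not one of its identified vertices. Hence $T/z\in L(t_*)$. So Step 2 ends with $|T|=|t_*|$, after at most $n^2$ queries.

An embedding in a tree of this size is an isomorphism of the underlying ordered trees. We may therefore identify the vertices of $T$ and $t_*$, and Step 3 finds exactly the ports. Steps 3 and 4 use at most $n$ queries each.

In Step 4, adjacent ports of one variable are linked. Suppose that $w,w'$ lie in different variables and that $\varphi$ nevertheless embeds $t_*$ in $T'$. The two trees have the same leaves, so $\varphi$ fixes every leaf. Thus every vertex $x$ has the same set of leaves below it as $\varphi(x)$.

If $z$ were not in the image, $\varphi$ would be the identity, contrary to (E3). So $z=\varphi(x)$, where the leaves below $x$ are exactly those of the subtrees at $w$ and $w'$. Then $x$ is $v$ or an ancestor of $v$, and $w,w'$ are the only children of $v$. No proper descendant of $z$ has all these leaves below it, so $x=v$. Hence $v$ is not the root. By (E2) and the choice of the label above $z$, it is a port.

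The output therefore differs from $t_*$ only by merging $[v,w]$ and $[v,w']$ at some ports $v$ with exactly two children. Such a merge only weakens (E3), so it loses no tree. It also adds none. Given an embedding of the merged term tree, move the image of $v$ down to the lowest common ancestor of the images of $w$ and $w'$. The unmerged conditions now hold at $v$. Those at the parent of $v$ remain true because $v$ is a port. ∎

**Theorem 1** *The algorithm LEARN_MQ exactly identifies every term tree $t_*$ from membership queries alone. Its running time is bounded by a polynomial in $|t_*|\,\sigma^{\kappa(t_*)+1}$, and the polynomial does not depend on $\Lambda$.*

*Proof.* Put $m=|t_*|$ and $\kappa=\kappa(t_*)$. Let $u$ be the root, and let $X$ be the template of $R(u)$. It has at most $\kappa$ edges. By Lemma 2, its runs have total weight at most
$$\sum_v b^{r(v)}+\sum_h b^{r(h)}\omega(h)\le2b^{5\kappa+1}m^2,$$
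where the sums range over the component of $u$ and all variables belonging to $u$.

Let $j=\lceil\log(2b^{5\kappa+1}m^2)\rceil$. Lemmas 3 and 5 give $X\langle F_j\rangle\in L(t_*)$, so Step 1 stops no later than stage $j$. By (1) and Lemma 4, its queries have total size $2^{O(j)}$, and they can be constructed in time $2^{O(j)}$. Lemma 6 completes the proof. ∎

## 5 Hardness of learning without a positive example

We show that a small tree belongs to the languages of only a few relabelings of a term tree with large rigidity.

**Lemma 7** *Choose the edge labels of a term tree $t$ independently and uniformly from $\Lambda$. For every fixed tree $T$,*
$$\Pr[T\in L(t)]\le|T|\,|t|\,\sigma^{-\kappa(t)/4}.$$

*Proof.* A match of $u$ in $T$ is *lowest* if none of its proper descendants matches $u$. Let $N(u)$ be the number of lowest matches. We prove by induction that every top $u$ satisfies
$$\mathbb E\,N(u)\le|T|\,|t_u|\,\sigma^{-\kappa(u)/4}. \tag{2}$$
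At the root, this implies the lemma.

We use two observations. First, $N(u)\le N(w)$ for every descendant $w$ of $u$. Indeed, the lowest matches of $u$ are pairwise incomparable, and each has a lowest match of $w$ below it.

Second, fix a vertex $v$ in the component of $u$ and a vertex $x$ of $T$. By Lemma 1, at most one labeling of the edges of $R(v)$ permits an embedding of $t_u$ in a subtree of $T$ that sends $v$ to $x$. Let $E_{v,x}$ be the event that this labeling is chosen, or the empty event if there is none. It has probability at most $\sigma^{-r(v)}$ and depends only on the labels in $R(v)$. Moreover, $x$ determines the image of $u$.

If $\kappa(u)$ is attained in part (a) of Definition 3, summing over $x$ gives (2). If it is attained in part (b), the first observation gives (2).

In the remaining case, $\kappa(u)=r+k$, where $r=r(h)$ and $k=\min\{\kappa(h),\kappa(h')\}$. Choose ports $w$ of $h$ and $w'$ of $h'$ with $\kappa(w),\kappa(w')\ge k$. The subtrees $t_w$ and $t_{w'}$ are disjoint.

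Suppose first that $\sigma^r\le16$. Apply the first observation to the smaller of $t_w$ and $t_{w'}$. Its size is at most $|t_u|/2$, and $1/2\le\sigma^{-r/4}$, so (2) follows.

Now suppose that $\sigma^r>16$. Let $S$ be the subtree of $T$ formed by the lowest matches of $w$ and $w'$ and all their ancestors. It has $n\le N(w)+N(w')$ leaves. Call a vertex *branching* if it has at least two children in $S$.

Let $p$ be the parent of $h$, and let $q$ be the lowest common ancestor of $w$ and $w'$. Then $p$ lies $d$ labeled edges below $q$, for some $d$ with $0\le d\le r$. Let $\varphi$ embed $t_u$ in a subtree of $T$. Because $h\ne h'$, condition (E3) puts $\varphi(w)$ and $\varphi(w')$ in different branches of $\varphi(q)$. Hence $\varphi(p)$ is a vertex of $S$ exactly $d$ levels below a branching vertex.

There are at most $2rn$ such vertices. For $d=0$, there are at most $n$ branching vertices. For $d\ge1$, consider the nearest branching proper ancestor of such a vertex. The vertex is determined by the child of that ancestor which leads to it, and by its distance from that ancestor, which is at most $d$. The branching vertices have at most $2n$ children in $S$ altogether, which gives the bound.

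The tree $S$ depends only on the labels in $t_w$ and $t_{w'}$, so it is independent of the events $E_{p,x}$. Therefore
$$\mathbb E\,N(u)\le2r\sigma^{-r}\bigl(\mathbb E\,N(w)+\mathbb E\,N(w')\bigr)\le2r\sigma^{-r}\,|T|\,|t_u|\,\sigma^{-k/4}.$$
For $y=\sigma^r>16$ we have $2r\le2\log y\le y^{3/4}$. This gives (2). ∎

**Theorem 2** *Let $t$ be any term tree. Suppose that a randomized learner using membership, subset and equivalence queries identifies each relabeling of $t$ within cost $Q$, with probability at least $1/2$. Then*
$$Q\ge\max\left\{|t|,\ \frac{\sigma^{\kappa(t)/4}}{2|t|}\right\}.$$
*Consequently, LEARN_MQ identifies these targets in time polynomial in $\sigma Q$.*

*Proof.* The smallest tree in $L(s)$ has $|s|$ vertices. A correct output thus has size $|t|$, and $Q\ge|t|$.

For a term tree $s$, let $s^\circ\in L(s)$ be obtained by turning every port into an edge child with a fixed label. Whenever $s^\circ\notin L(t_*)$, the oracle may answer any query about $s$ with no, giving $s^\circ$ as the counterexample if one is required. Let it always do so.

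Fix the random bits of the learner, and consider the run in which every answer has this form. Stop the run before its cost exceeds $Q$. Let $s_1,s_2,\dots$ be its queries and its output, if there is one. This list does not depend on the target. If no $s_i^\circ$ lies in $L(t_*)$, then the actual run follows this one and does not identify $t_*$ within cost $Q$.

For a random relabeling $t_*$, Lemma 7 therefore bounds the probability of success by $Q\,|t|\,\sigma^{-\kappa(t)/4}$. Averaging over the random bits gives the second bound.

Together the two bounds give $\sigma^{\kappa(t)}\le(2Q^2)^4$. The last assertion now follows from Theorem 1. ∎

## 6 Polynomial time learnable classes

**Theorem 3** *Fix $\Lambda$, and let $\mathcal C$ be a class of term trees closed under relabeling. The following are equivalent.*

1. *$\mathcal C$ is exactly identifiable in deterministic polynomial time from membership queries alone.*
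2. *$\mathcal C$ is identifiable with probability at least $1/2$ at polynomial cost from membership, subset and equivalence queries.*
3. *$\kappa(t)=O(\log|t|)$ for $t\in\mathcal C$.*

*Proof.* Statement 1 implies statement 2. Theorem 2 shows that statement 2 implies statement 3, and Theorem 1 shows that statement 3 implies statement 1. ∎

**Corollary 1** *Let $1\le e\le\sqrt m$. Consider the term trees of size at most $m$ whose components have at most $e$ edges. As $m\to\infty$, the optimal worst-case cost of learning them is $m^{\Theta(e\log\sigma)}$, with or without subset and equivalence queries.*

*Proof.* In part (c) of Definition 3, one of $|h|$ and $|h'|$ is at most $|t_u|/2$. Induction therefore gives $\kappa(t)\le e(1+\log|t|)$, and Theorem 1 gives the upper bound.

For the lower bound, take $s_i$ from Example 1 with $i=\lfloor\log(m/(e+2))\rfloor$. For large $m$ we have $i\ge\frac13\log m$, so Theorem 2 gives $Q\ge m^{(e\log\sigma)/12}/(2m)$. The class also contains a target of size $m$, so $Q\ge m$. Hence $2Q^2\ge m^{(e\log\sigma)/12}$. ∎

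Finally, we show that targets of large rigidity are rare. Term trees are counted up to isomorphism.

**Theorem 4** *Fix $\Lambda$. There is $\lambda>1$ such that, among the term trees of size $m$, the fraction with rigidity at least $k$ is $O(m^{3/2}\lambda^{-k})$. Thus, for every constant $a>0$, LEARN_MQ runs in time polynomial in $m$ on all but an $O(m^{-a})$ fraction of them.*

*Proof.* Let $a_i$ be the number of ways to divide $i$ consecutive children into labeled edges and variables. Then
$$\Phi(y)=\sum_{i\ge0}a_iy^i=\frac1{1-\sigma y-y/(1-y)}.$$
The function $y\Phi'(y)/\Phi(y)$ is $0$ at $y=0$ and tends to infinity at the first positive pole of $\Phi$. So it equals $1$ at some $\tau$ below that pole.

Generate a random term tree by letting each vertex choose its children independently, each division of $i$ children having probability $\tau^i/\Phi(\tau)$. The number of children has mean $1$, has a finite exponential moment, and takes every nonnegative value with positive probability. Such a Galton–Watson tree is almost surely finite and has size $m$ with probability $\Theta(m^{-3/2})$; see [4]. Every term tree of size $m$ has the same probability $\tau^{m-1}/\Phi(\tau)^m$. It therefore suffices to prove
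$$p_k:=\Pr[\kappa(t)\ge k]=O(\lambda^{-k}).$$

Let $M$ be the number of ports of the variables belonging to the root. Let $D$ be $M$ plus the size of the root component. Given this component and its variables, the subtrees at the $M$ ports are independent copies of $t$. We have $\mathbb E M\le1$, since otherwise $t$ would be infinite with positive probability. Also $\gamma:=\Pr[M\ge2]>0$.

The variable $D$ has a finite exponential moment. To see this, explore the root component using a sequence of independent choices of children. If $D>2n$, then the first $n$ choices produce at least $n$ edge children, or at least $2n$ children in total. The mean number of edge children is less than $1$, so both events have exponentially small probability by Chernoff's bound.

By Definition 3, the event $\kappa(t)\ge k$ requires one of the following:

- one of the $M$ ports has $\kappa\ge k$;
- $D\ge k$;
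- $D<k$, and two of the ports have $k-D\le\kappa<k$.

For $M\ge2$ we have $1-(1-p)^M\le Mp-p^2$, so the first event has probability at most $p_k-\gamma p_k^2$. It follows that
$$\gamma p_k^2\le\Pr[D\ge k]+\mathbb E\bigl[D^2(p_{k-D}-p_k)^2\,\mathbf 1_{D<k}\bigr]. \tag{3}$$

By dominated convergence, choose $\lambda>1$ so close to $1$ that
$$H:=\mathbb E\lambda^{2D}<\infty\qquad\text{and}\qquad\mathbb E\bigl[D^2(\lambda^D-1)^2\bigr]\le\gamma/2.$$
Put $A=\sqrt{2H/\gamma}\ge1$. We claim that $p_k\le A\lambda^{-k}$ for all $k\ge0$.

Suppose that $k$ is the least counterexample. Since $D\ge1$, on the event $D<k$ we have $p_k\le p_{k-D}\le\lambda^Dp_k$. Then (3) and Markov's inequality give
$$\gamma p_k^2\le H\lambda^{-2k}+\tfrac{\gamma}{2}\,p_k^2.$$
Thus $p_k\le A\lambda^{-k}$, a contradiction.

For the last assertion, take $k=\lceil(a+3/2)\log_\lambda m\rceil$ and apply Theorem 1. ∎

## 7 Conclusions

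For regular ordered term trees over a fixed finite set of at least two labels, size and rigidity determine, up to a polynomial, the cost of learning all relabelings of a target without a positive example. Membership queries attain this cost. Subset and equivalence queries about term trees cannot reduce it by more than a polynomial. An example is needed for polynomial time learning of a class closed under relabeling exactly when its rigidity is not logarithmically bounded, and almost all term trees have logarithmic rigidity.

We have not optimized the exponents, and the degree of the polynomial in Theorem 1 is large. The best exponent remains open, as do the corresponding characterizations for a single edge label and for unordered term trees.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. *Proc. SODA*, 2019.

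[3] P. Gawrychowski, F. Kuhn, J. Łopuszański, K. Panagiotou, and P. Su. Labeling schemes for nearest common ancestors through minor-universal trees. *Proc. SODA*, 2018.

[4] S. Janson. Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probability Surveys*, 9:103–252, 2012.

[5] M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. *Proc. LICS*, 2017.

[6] A. Marron. Learning pattern languages from a single initial example and from queries. *Proc. COLT*, 1988.

[7] S. Matsumoto and A. Shinohara. Learning pattern languages using queries. *Proc. EuroCOLT*, 1997.

[8] S. Matsumoto and T. Shoudai. Learning of ordered tree languages with height-bounded variables using queries. *Proc. ALT*, 2004.

[9] S. Matsumoto, Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara. Polynomial time learnabilities of tree patterns with internal structured variables from queries. *RIMS Kôkyûroku*, 1325:122–127, 2003.

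[10] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki, and T. Miyahara. An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries. *IEICE Transactions on Information and Systems*, E103-D(3), 2020.

[11] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida. Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333, 2026.
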